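\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\piswap}{\Pi_{\mathrm{SWAP}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\pt}{PT}
\DeclareMathOperator{\mps}{MPS}
\DeclareMathOperator{\overlap}{Overlap}
\DeclareMathOperator{\dist}{Dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Short proofs for testing product states\\ and matrix product states}
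\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The product test applies a SWAP test to each of the $n$ pairs of qudits in two copies of a pure state. Soleimanifar and Wright proved that if the largest squared overlap of the state with a product state is $\omega$, then the test accepts with probability at most $\omega^2-\omega+1$ for $\omega\geq\frac12$, and at most $\frac13\omega^2+\frac23$ otherwise. Their proof, like the later optimal analysis of Beckey, Jeronimo, and Wu, is an induction that tracks post-measurement states and their overlaps.

We derive the theorem from a single telescoping sum. Its only inputs are the acceptance probability of one SWAP test and the fact that product states always pass. The same sum gives the optimal bound for every $\omega$. We also give self-contained proofs, by elementary linear algebra and probability, of the other two theorems of Soleimanifar and Wright: testing matrix product states of bond dimension $r$ at distance $\delta$ takes $O(nr^2/\delta^2)$ copies, and for $r\geq2$ it needs $\Omega(\sqrt n/\delta^2)$ copies.
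\end{abstract}

\section{Introduction}

Our subject is testing whether a pure state has little entanglement. For a state $\ket\psi\in\C^{d_1}\otimes\cdots\otimes\C^{d_n}$, let $\psi_{1,\ldots,k}$ denote its reduced density matrix on $\cH_{1,\ldots,k}=\C^{d_1}\otimes\cdots\otimes\C^{d_k}$. By \emph{cut $k$} we mean the bipartition between qudits $k$ and $k+1$.

\begin{definition}[Matrix product states]
The set $\mps(r)$ of \emph{matrix product states of bond dimension $r$} consists of the states with Schmidt rank at most $r$ across every cut. Equivalently, every $\psi_{1,\ldots,k}$ has rank at most $r$. Thus $\mps(1)$ is the set of product states.
\end{definition}

\begin{definition}[Overlap, distance, and testers]
Set
\[
\overlap_r(\ket\psi)=\max_{\ket\phi\in\mps(r)}|\braket\phi\psi|^2,
\qquad
\dist_r(\ket\psi)=\sqrt{1-\overlap_r(\ket\psi)}.
\]
An \emph{$m$-copy tester for $\mps(r)$ at distance $\delta$} is a measurement of $\ket\psi^{\otimes m}$ that accepts with probability at least $\frac23$ when $\ket\psi\in\mps(r)$, and at most $\frac13$ when $\dist_r(\ket\psi)\geq\delta$. It has \emph{perfect completeness} if it never rejects a state in $\mps(r)$.
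\end{definition}

Soleimanifar and Wright~\cite{SW} proved three theorems in this setting. Our main aim is a simpler proof of the first, their bound on the product test. We then do the same for their two bounds on testing $\mps(r)$. The contribution lies in the proofs, as all of the bounds are already known.

\subsection{The product test}

The SWAP test on $\C^d\otimes\C^d$ has accepting projector $\piswap=(I+\mathsf{SWAP})/2$. For any $d\times d$ matrix $M$ we have $\Tr[\mathsf{SWAP}\,(M\otimes M)]=\sum_{i,j}M_{ij}M_{ji}=\Tr[M^2]$, and so
\begin{equation}\label{eq:swap}
\Tr[(I-\piswap)(M\otimes M)]=\tfrac12\big((\Tr M)^2-\Tr[M^2]\big).
\end{equation}

\begin{definition}[The product test~\cite{MKB,HM}]
The \emph{product test} measures $\ket\psi^{\otimes2}$ with accepting projector $\piswap^{\otimes n}$, whose $k$-th factor acts on the two copies of qudit $k$. Its acceptance probability is denoted $\pt_n(\ket\psi)$. We write $\pt_n(\omega)$ for the supremum of this probability over all local dimensions and all states with $\overlap_1(\ket\psi)=\omega$.
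\end{definition}

The test has perfect completeness, because two copies of a product state are fixed by every local swap. Harrow and Montanaro~\cite{HM} showed that it rejects with probability $\Omega(1-\omega)$, whatever the number and size of the qudits, and used this to prove $\mathsf{QMA}(k)=\mathsf{QMA}(2)$. Soleimanifar and Wright sharpened their estimate as follows.

\begin{thm}[Product test upper bound~\cite{SW}]\label{thm:main}
For all $n\geq1$,
\[
\pt_n(\omega)\leq
\begin{cases}
\omega^2-\omega+1&\text{if }\omega\geq\frac12,\\[2pt]
\frac13\omega^2+\frac23&\text{otherwise.}
\end{cases}
\]
\end{thm}

The proof in~\cite{SW} is an induction on $n$. It computes the state left by the first SWAP test, applies the inductive hypothesis to the heaviest Schmidt branch, and verifies the resulting inequality in three cases. Beckey, Jeronimo, and Wu~\cite{BJW} improved the induction by keeping all the Schmidt branches. This determined $\pt_n(\omega)$ exactly, extending the case $n=2$ of Lovitz and Lowe~\cite{LL}. Theirs is the simplest earlier proof we know. It combines the computation of the post-measurement state, a constraint on the overlap of each branch, and an inequality for merging the extremal distributions of the branches \cite[Lemmas 5.1, 5.3, and 3.4]{BJW}.

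Our proof needs none of these three steps. It gets soundness from completeness: if the first $k$ qudits of both copies are found in the same product state, then the first $k$ SWAP tests pass. For suitable product bases, this shows that the probability of a first failure at qudit $k+1$ is at least half the drop in a collision probability. The drops telescope, and $\omega$ appears only at the end, in a statement about one probability vector. The bases are the ones that arise from unrolling the recursion of~\cite{BJW}, and Lemma~\ref{lem:collision} below could also be obtained by iterating their Lemma~5.1. What we add is the statement of this lemma and its direct derivation.

The complete proof is in Section~\ref{sec:telescope}. Section~\ref{sec:bessel} gives a second, independent proof of the tight bound $\omega^2-\omega+1$, which works in one fixed basis and has no recursive construction at all.

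\subsection{Testing matrix product states}

For general $r$, the \emph{MPS tester} of~\cite{SW} runs the rank tester of O'Donnell and Wright~\cite{OW} across all cuts at once. We recall it in Section~\ref{sec:upper}.

\begin{thm}[MPS testing upper bound~\cite{SW}]\label{thm:upper}
For $m\geq 3n(r+1)^2/\delta^2$, the MPS tester is an $m$-copy tester for $\mps(r)$ at distance $\delta$, with perfect completeness.
\end{thm}

We keep the strategy of~\cite{SW}, which is to find one cut that is far from rank $r$. Their proof then quotes the analysis of the rank tester in~\cite{OW}, which rests on Schur--Weyl duality and the RSK correspondence. We replace that analysis by a dimension count.

\begin{thm}[MPS testing lower bound~\cite{SW}]\label{thm:lower}
Let $r\geq2$ and $0<\delta\leq1/\sqrt2$, and let the local dimensions be at least $2r-1$. Testing $\mps(r)$ at distance $\delta$ requires $m=\Omega(\sqrt n/\delta^2)$ copies. Explicitly, $m\geq\sqrt{\lfloor n/2\rfloor}/(5\delta^2)$ for $n\geq6$.
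\end{thm}

From~\cite{SW} we take the hard instance, a row of weakly entangled pairs, and the idea that a pair reveals nothing until it is excited in two of the copies. They average over Haar-random unitaries and then use representation theory to reduce to one half of each pair. We use random phases, which makes that reduction unnecessary. Stronger lower bounds are known when $r$ grows~\cite{CWZ,LL,Wang}, and we do not reprove them.

Theorems~\ref{thm:upper} and~\ref{thm:lower} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. They are independent of Section~\ref{sec:product}.

\section{The product test}\label{sec:product}

\subsection{A telescoping analysis of the product test}\label{sec:telescope}

\begin{lem}[Collision bound]\label{lem:collision}
For every state $\ket\psi$ there is an orthonormal basis $B$ of $\cH_{1,\ldots,n}$, consisting of product states, such that
\[
\pt_n(\ket\psi)\leq\frac12+\frac12\sum_{u\in B}|\braket u\psi|^4.
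\]
\end{lem}

\begin{proof}
We build orthonormal bases $B_k$ of $\cH_{1,\ldots,k}$ consisting of product states, starting from the basis $B_0=\{1\}$ of $\C$. For $u\in B_k$ with $k<n$, let
\[
M_u=(\bra u\otimes I)\,\psi_{1,\ldots,k+1}\,(\ket u\otimes I)
\]
be the unnormalized state of qudit $k+1$ given $u$. Let $B_{k+1}$ consist of the vectors $\ket u\otimes\ket a$, where $u\in B_k$ and $a$ runs over an orthonormal eigenbasis of $M_u$. Put $c_k=\sum_{u\in B_k}\bra u\psi_{1,\ldots,k}\ket u^2$, so that $c_0=1$. The matrix $M_u$ has trace $\bra u\psi_{1,\ldots,k}\ket u$ and eigenvalues $\bra{u,a}\psi_{1,\ldots,k+1}\ket{u,a}$. Hence
\[
\sum_{u\in B_k}(\Tr M_u)^2=c_k,
\qquad
\sum_{u\in B_k}\Tr[M_u^2]=c_{k+1}.
\]

The vectors $\ket u^{\otimes2}$ for $u\in B_k$ are orthonormal, and by perfect completeness they lie in the range of $\piswap^{\otimes k}$. Therefore $\piswap^{\otimes k}\succeq\sum_{u\in B_k}\proj u^{\otimes2}$. Splitting the rejection probability according to the first SWAP test that fails, and then using~\eqref{eq:swap}, we get
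\begin{align*}
1-\pt_n(\ket\psi)
&=\sum_{k=0}^{n-1}\Tr\Big[\big(\piswap^{\otimes k}\otimes(I-\piswap)\big)\,\psi_{1,\ldots,k+1}^{\otimes2}\Big]\\
&\geq\sum_{k=0}^{n-1}\sum_{u\in B_k}\Tr[(I-\piswap)(M_u\otimes M_u)]
=\sum_{k=0}^{n-1}\frac{c_k-c_{k+1}}2=\frac{1-c_n}2.
\end{align*}
This is the claim with $B=B_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\overlap_1(\ket\psi)=\omega$. The numbers $p_u=|\braket u\psi|^2$ for $u\in B$ sum to $1$, and their maximum $q$ is at most $\omega$. Write $c=\sum_up_u^2$, so that $\pt_n(\ket\psi)\leq\frac12(1+c)$ and $c\leq q$.

If $\omega<\frac12$, then
\[
\tfrac12(1+c)\leq\tfrac12(1+\omega)
=\tfrac13\omega^2+\tfrac23-\tfrac16(1-\omega)(1-2\omega)
\leq\tfrac13\omega^2+\tfrac23.
\]
If $\omega\geq\frac12$, we need $c\leq\omega^2+(1-\omega)^2$. The right side is at least $\frac12$, which settles the case $q\leq\frac12$. For $\frac12<q\leq\omega$ we have $c\leq q^2+(1-q)^2\leq\omega^2+(1-\omega)^2$.
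\end{proof}

The best possible bound on $c$ gives the best possible bound on the test.

\begin{cor}[Exact curve {\cite[Theorem 1.1]{BJW}}]
For $n\geq2$, $0<\omega\leq1$, and $j=\lfloor1/\omega\rfloor$,
\[
\pt_n(\omega)=\tfrac12\big(1+j\omega^2+(1-j\omega)^2\big).
\]
\end{cor}

\begin{proof}
Any $i$ entries of $p$ sum to at most $\min\{i\omega,1\}$. So $p$ is majorized by $\lambda=(\omega,\ldots,\omega,1-j\omega)$, where $\omega$ is repeated $j$ times, and convexity of the square gives $c\leq\sum_i\lambda_i^2$.

For equality, take the standard example $\sum_i\sqrt{\lambda_i}\ket{ii}$, padded with unentangled qudits. Its overlap is $\max_i\lambda_i=\omega$. The first two swaps act identically on two copies of it and the others act trivially. By~\eqref{eq:swap}, it passes with probability $\frac12(1+\sum_i\lambda_i^2)$.
\end{proof}

\subsection{A second proof of the tight bound}\label{sec:bessel}

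The next argument starts as in~\cite{HM}, by expanding $\ket\psi$ around a closest product state and noting that the amplitudes of weight one vanish. It then writes down orthonormal vectors that the test rejects. This avoids the error term $(1-\omega)^{3/2}$ in~\cite{HM}.

\begin{prop}[Tight bound, directly]
If $\overlap_1(\ket\psi)=\omega$, then $1-\pt_n(\ket\psi)\geq\omega(1-\omega)$.
\end{prop}

\begin{proof}
Choose local bases $\ket0,\ldots,\ket{d_k-1}$ so that $\ket{\mathbf0}=\ket{0\cdots0}$ is a closest product state. Write $\ket\psi=\sum_x\alpha_x\ket x$, and let $|x|$ be the number of nonzero entries of $x$. Then $|\alpha_{\mathbf0}|^2=\omega$. If $|x|=1$, normalizing $\alpha_{\mathbf0}\ket{\mathbf0}+\alpha_x\ket x$ gives a product state with squared overlap $\omega+|\alpha_x|^2$, so $\alpha_x=0$.

For $|x|\geq2$, write $x=x'+x''$, where $x'$ retains only the first nonzero entry of $x$, and set
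\[
\ket{w_x}=\tfrac12\big(\ket{\mathbf0}\ket x+\ket x\ket{\mathbf0}-\ket{x'}\ket{x''}-\ket{x''}\ket{x'}\big).
\]
The four pairs of strings are distinct and each sums to $x$, so the vectors $\ket{w_x}$ are orthonormal. The swap at the first nonzero position of $x$ negates $\ket{w_x}$, so $\piswap^{\otimes n}\ket{w_x}=0$. By Bessel's inequality and $\alpha_{x'}=0$,
\[
1-\pt_n(\ket\psi)
\geq\sum_{|x|\geq2}|\braket{w_x}{\psi\otimes\psi}|^2
=\sum_{|x|\geq2}|\alpha_{\mathbf0}\alpha_x-\alpha_{x'}\alpha_{x''}|^2
=\omega(1-\omega).\qedhere
\]
\end{proof}

\section{Preliminaries for MPS testing}

We need an upper and a lower estimate on the distance to $\mps(r)$. Both use the fact that a linear map acting on one side of a cut cannot increase the Schmidt rank across it. The first is the standard truncation bound~\cite{VC,Ose}, whose proof we include.

\begin{lem}[Truncation]\label{lem:truncate}
Let $\varepsilon_k$ be the sum of all but the $r$ largest eigenvalues of $\psi_{1,\ldots,k}$. Then $\dist_r(\ket\psi)^2\leq\varepsilon_1+\cdots+\varepsilon_{n-1}$.
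\end{lem}

\begin{proof}
Let $P_k$ project the first $k$ qudits onto $r$ top eigenvectors of $\psi_{1,\ldots,k}$, with $P_k=I$ if $\dim\cH_{1,\ldots,k}<r$. Put $v_n=\ket\psi$ and $v_k=P_kv_{k+1}$. By Pythagoras,
\[
\|v_n-v_k\|^2=\|(I-P_k)v_n\|^2+\|P_k(v_n-v_{k+1})\|^2\leq\varepsilon_k+\|v_n-v_{k+1}\|^2.
\]
The vector $v_k$ has Schmidt rank at most $r$ across cut $k$, and hence so does $v_1=P_1\cdots P_{k-1}v_k$. Thus $v_1$ is a scalar multiple of some $\ket\phi\in\mps(r)$, and $1-|\braket\phi\psi|^2\leq\|v_n-v_1\|^2\leq\sum_k\varepsilon_k$.
\end{proof}

The second is the part we need of the multiplicativity of overlaps proved in~\cite{SW}.

\begin{lem}[Overlap of a row of pairs]\label{lem:pairs}
Let $\ket{\varphi_1},\ldots,\ket{\varphi_\ell}$ be two-qudit states, in each of which the $r$ largest squared Schmidt coefficients sum to at most $s$. Let $\ket\Phi=\ket{\varphi_1}\otimes\cdots\otimes\ket{\varphi_\ell}$, possibly followed by one more unentangled qudit. Then $\overlap_r(\ket\Phi)\leq s^\ell$.
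\end{lem}

\begin{proof}
Take $\beta_0\in\mps(r)$ and contract the pairs from the left: $\beta_j=(\bra{\varphi_j}\otimes I)\beta_{j-1}$. The vector $\beta_{j-1}$ still has Schmidt rank at most $r$ across cut $2j-1$. It is therefore fixed by a projector $P$ of rank at most $r$ on its first qudit. Moving $P$ onto $\ket{\varphi_j}$ gives
\[
\|\beta_j\|^2\leq\|(P\otimes I)\ket{\varphi_j}\|^2\,\|\beta_{j-1}\|^2\leq s\,\|\beta_{j-1}\|^2,
\]
because $\Tr[P\rho]$ is at most the sum of the $r$ largest eigenvalues of a density matrix $\rho$. Hence $|\braket\Phi{\beta_0}|^2\leq\|\beta_\ell\|^2\leq s^\ell$.
\end{proof}

\section{An elementary analysis of the MPS tester}\label{sec:upper}

\begin{definition}[The rank tester and the MPS tester]\label{def:testers}
For $T\subseteq[m]$ with $|T|=r+1$, let $A_T=\sum_\pi\sgn(\pi)\,\pi$ act on $\cH^{\otimes m}$, where $\pi$ runs over the permutations of the tensor factors in $T$. The accepting projector $\Pi_{\leq r}$ of the \emph{rank tester} projects onto the common kernel $W$ of all the $A_T$. Let $\Pi_k$ be this projector for $\cH=\cH_{1,\ldots,k}$, tensored with the identity on the other qudits. The \emph{MPS tester} accepts on the intersection of the ranges of $\Pi_1,\ldots,\Pi_n$.
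\end{definition}

\begin{rem}[Agreement with the original definitions]
In~\cite{OW,SW}, the rank tester accepts on the isotypic components of $S_m$ whose Young diagrams have at most $r$ rows. By the branching rule, these are exactly the irreducible representations whose restriction to $S_{r+1}$ omits the sign representation. As $W$ is $S_m$-invariant, it is their sum. The MPS tester is written in~\cite{SW} as $\Pi_1\cdots\Pi_n$, which agrees with our definition because the $\Pi_k$ commute. Indeed, for $j\geq k$ the projector $\Pi_k$ commutes with every permutation of the copies of $\cH_{1,\ldots,j}$, hence with the corresponding $A_T$, hence with $\Pi_j$. This remark only identifies the testers, and the analysis below uses Definition~\ref{def:testers} alone.
\end{rem}

The next bound, and its connection with monotone subsequences of a random word, are due to O'Donnell and Wright~\cite[Lemma 6.2]{OW}. We make the connection through a leading-word argument borrowed from Latyshev's work on polynomial identities~\cite{Lat}.

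\begin{lem}[Soundness of the rank tester]\label{lem:rank}
Let $\rho$ be a density matrix with eigenvalues $\lambda_1\geq\cdots\geq\lambda_d$, and suppose $\varepsilon=\sum_{i>r}\lambda_i>0$. Then $\Tr[\Pi_{\leq r}\,\rho^{\otimes m}]\leq(r+1)^2/(m\varepsilon)$.
\end{lem}

\begin{proof}
For $1\leq j\leq r+1$, let $C_j=\{i\in[d]:i\equiv j\pmod{r+1}\}$. Each $\lambda_i$ is at least the average of $\lambda_i,\ldots,\lambda_{i+r}$, where we pad with zeros. So every class has mass $\sum_{i\in C_j}\lambda_i\geq\varepsilon/(r+1)$. Order the alphabet $[d]$ so that $C_1$ comes first, then $C_2$, and so on. Words $w\in[d]^m$ label the product eigenbasis of $\rho^{\otimes m}$. Call a word \emph{flat} if it has no strictly increasing subsequence of length $r+1$ in this order.

Let $v\in W$ be nonzero, and let $w$ be the lexicographically last word in its support. Then $w$ is flat. For if $w$ were strictly increasing on a set $T$ of $r+1$ positions, every nontrivial permutation of those positions would give a later word, and so $0=\bra wA_T\ket v=\braket wv\neq0$. It follows that a vector in $W$ is determined by its coefficients on flat words.

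Now group the words by their letter counts. The span $V$ of each group is preserved by every $A_T$, so $W$ is the orthogonal sum of the spaces $W\cap V$. By the last paragraph, $\dim(W\cap V)$ is at most the number of flat words in the group. Since $\rho^{\otimes m}$ is a scalar on $V$,
\[
\Tr[\Pi_{\leq r}\,\rho^{\otimes m}]\leq\sum_{w\text{ flat}}\lambda_{w_1}\cdots\lambda_{w_m}.
\]
The right side is the probability that $m$ independent letters drawn from $\lambda$ form a flat word. Keep drawing letters, and wait for one from $C_1$, then for one from $C_2$, and so on up to $C_{r+1}$. The expected total wait is at most $(r+1)^2/\varepsilon$. If the first $m$ letters form a flat word, the wait exceeds $m$, so Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\ket\psi\in\mps(r)$, each $\psi_{1,\ldots,k}$ is supported on a space of dimension at most $r$. Antisymmetrizing $r+1$ vectors from such a space gives zero, so every $\Pi_k$ fixes $\ket\psi^{\otimes m}$ and the tester always accepts.

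If $\dist_r(\ket\psi)\geq\delta$, Lemma~\ref{lem:truncate} gives a cut $k$ with $\varepsilon_k\geq\delta^2/n$. The accepting projector of the MPS tester is at most $\Pi_k$. By Lemma~\ref{lem:rank}, it accepts with probability at most $n(r+1)^2/(m\delta^2)\leq\frac13$.
\end{proof}

\section{A lower bound from random phases}\label{sec:lower}

Let $n\geq6$, and set $\ell=\lfloor n/2\rfloor$, $D=2r-2$, and $\theta=4\delta^2/\ell\leq\frac23$. (The assumption $n\geq6$ serves only to ensure $\theta\leq\frac23$. For $2\leq n\leq5$ the same proof applies when $\delta^2\leq\frac16$, and otherwise $\sqrt n/\delta^2$ is bounded by a constant.) On two qudits containing orthonormal vectors $\ket0,\ldots,\ket D$, consider the random state
\[
\ket\varphi=\sqrt{1-\theta}\,\ket{00}+\sqrt\theta\,\ket\chi,
\]
where $\ket\chi$ is one of
\[
\ket{\chi_{\mathrm{far}}}=\frac1{\sqrt D}\sum_{i=1}^Dz_i\ket{ii},
\qquad
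\ket{\chi_{\mathrm{MPS}}}=z_t\ket{tt}.
\]
Here $z_1,\ldots,z_D$ are uniform on the unit circle, $t$ is uniform in $[D]$, and all are independent. Both distributions of $\ket\chi$ are invariant under multiplication by a phase, and both satisfy
\begin{equation}\label{eq:moment}
\E\proj\chi=\frac1D\sum_{i=1}^D\proj{ii}.
\end{equation}
Let $\ket{\Phi_{\mathrm{far}}}$ and $\ket{\Phi_{\mathrm{MPS}}}$ be tensor products of $\ell$ independent samples of $\ket\varphi$ of the respective kind, followed by $\ket0$ if $n$ is odd.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a tester must distinguish the two ensembles.}
The state $\ket{\Phi_{\mathrm{MPS}}}$ always lies in $\mps(2)\subseteq\mps(r)$. Each pair in $\ket{\Phi_{\mathrm{far}}}$ has squared Schmidt coefficients $1-\theta,\theta/D,\ldots,\theta/D$. As $1-\theta\geq\frac13\geq\theta/D$, the $r$ largest sum to $1-\theta/2$. By Lemma~\ref{lem:pairs} and $\delta^2\leq\frac12$,
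\[
\overlap_r(\ket{\Phi_{\mathrm{far}}})\leq(1-\theta/2)^\ell\leq e^{-2\delta^2}\leq\frac1{1+2\delta^2}\leq1-\delta^2.
\]
So a tester's average acceptance probabilities on the two ensembles differ by at least $\frac13$.

\medskip\noindent
\emph{Step 2: the two ensembles have a large common part.}
For a single pair, expand $\ket\varphi^{\otimes m}=\sum_{j=0}^m\ket{v_j}$, where $\ket{v_j}$ collects the terms with exactly $j$ factors $\ket\chi$. Multiplying $\ket\chi$ by a phase $z$ multiplies $\ket{v_j}$ by $z^j$. The cross terms therefore vanish on average, and
\[
\E\proj\varphi^{\otimes m}=\sum_{j=0}^m\E\proj{v_j}\succeq\proj{v_0}+\E\proj{v_1}=:\tau.
\]
The vector $\ket{v_0}$ is constant and $\ket{v_1}$ is a fixed linear function of $\ket\chi$. By~\eqref{eq:moment}, the matrix $\tau$ is the same for both ensembles. Since $\braket{00}\chi=0$, we have $\braket{v_j}{v_j}=\binom mj\theta^j(1-\theta)^{m-j}$. A union bound then gives
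\[
1-\Tr\tau=\Pr[\mathrm{Binomial}(m,\theta)\geq2]\leq m^2\theta^2/2.
\]

The pairs are independent. Ignoring the fixed last qudit when $n$ is odd, each of the two averaged $m$-copy states is thus $\tau^{\otimes\ell}$ plus a positive semidefinite remainder of trace $1-(\Tr\tau)^\ell$. The acceptance probabilities can differ by at most this trace, so
\[
\frac13\leq1-(\Tr\tau)^\ell\leq\frac{\ell m^2\theta^2}2=\frac{8m^2\delta^4}\ell.
\]
Hence $m\geq\sqrt{\ell/24}/\delta^2\geq\sqrt\ell/(5\delta^2)$.
\end{proof}

\end{document}
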